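\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\R{\mathbb R}\def\E{\mathsf E}\def\Pr{\mathsf P}
\def\sgn{\operatorname{sgn}}\def\dist{\operatorname{dist}}
\def\xn{x^{\natural}}\def\tO{\widetilde O}\def\tr{\tilde\rho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sparse Phase Retrieval without Initialization via Stochastic Alternating Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work we remove the initialization hypothesis from the recovery theorem for the stochastic alternating minimization (SAM) method of Cai, Jiao, Lu and You. With $O(s\log(en/s))$ Gaussian measurements, the unmodified SAM iteration reaches every $s$-sparse signal exactly, from every starting point, in finite expected time. Our time bound at this sample size is exponential. We then prove that, for $s\le n^{c}$, polynomially many measurements in $s\log n$ bring the expected number of iterations down to $n^{1+\eta}$, again from every starting point and with no condition on the nonzero entries. The exponent $1$ is optimal in this regime. The random batches are necessary: without them, the iteration is trapped forever on an open set of starting points.
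\end{abstract}

\section{Introduction}
Sparse phase retrieval asks for a vector $\xn\in\R^n$, up to sign, given
\begin{equation}\label{model}
y_i=|\ip{a_i}{\xn}|,\quad i=1,\dots,m,\qquad \|\xn\|_0\le s .
\end{equation}
We consider independent standard Gaussian sensing vectors $a_i$. The interesting case is $m\ll n$.

Without sparsity, several nonconvex methods are known to work from a random or arbitrary start. Examples are alternating projections \cite{Wal,Zha}, gradient descent \cite{CCFM}, online stochastic gradient descent \cite{TV} and message passing \cite{CSX}. These results use at least $n$ measurements.

With sparsity, the guarantees for nonconvex methods have two stages. A spectral estimate is computed from $O(s^2\log n)$ measurements. It is then refined by sparse AltMin \cite{NJS}, thresholded Wirtinger flow \cite{CLM}, SPARTA \cite{SPARTA}, CoPRAM \cite{JH}, hard thresholding pursuit (HTP) \cite{CLLY} or a Newton method \cite{CLWY}. Later work improves the first stage \cite{WR,CLY,XZW,XE} or treats approximately sparse signals \cite{CM}, and it also relies on a designed starting point.

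The SAM method \cite{SAM} runs alternating minimization on random batches, which contain each measurement with probability $\beta$. Its main theorem assumes $\beta\ge1/10$, $m\ge C\beta^{-2}s\log(n/s)$ and
\begin{equation}\label{init}
\dist(x_0,\xn)\le\tfrac{\sqrt\beta}{8}\|\xn\| ,
\end{equation}
and gives exact recovery in $O(\log m)$ iterations. Meeting \eqref{init} raises the sample size to $O(s^2\log n)$. That theorem is strongest at $\beta=1$, although the experiments in \cite{SAM} favour $\beta<1$, and those in \cite{Storm} suggest that random batches make initialization unnecessary. Both \cite[Section 3.2]{SAM} and \cite{JH} point out the lack of an initialization-free guarantee for \eqref{model}.

\paragraph*{Our contributions.}
We give such a guarantee for SAM, leaving its update rule unchanged. To our knowledge it is the first for a nonconvex sparse phase retrieval iteration with $m\ll n$.
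\begin{itemize}
\item If $\beta<1$ and $\beta m\ge Cs\log(en/s)$, then exact recovery holds without \eqref{init}, for all signals and all starting points simultaneously. The $O(\log m)$ bound near the solution is retained (Theorem~\ref{t1}).
\item With $m=(s\log n)^{O(1)}$ and a suitable $\beta$, the expected number of iterations from the worst starting point is at most $n^{1+\eta}$, provided $s$ is at most a small power of $n$ (Theorem~\ref{t2}). The same $m$ measurements are reused throughout.
\item In that regime $n^{1-\eta}$ iterations can be necessary, and global convergence fails for $\beta=1$ (Theorem~\ref{t3}).
\end{itemize}

\paragraph*{Organization.}
Section 2 recalls the algorithm. Section 3 states the results and Section 4 discusses them. Section 5 contains the proofs.

\paragraph*{Notations.}
The matrix $A\in\R^{m\times n}$ has rows $a_i^T$ and columns $A_l$. We assume $2\le s\le n$ and $\xn\ne0$, and put
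\[
b=\beta m,\qquad d=s\log(en/s),\qquad D=s\log n .
\]
The norm $\|\cdot\|$ is Euclidean, and $\dist(h,h')=\min_\pm\|h\pm h'\|$. The Euclidean norm of the $k$ largest entries of $h$ in magnitude is $\|h\|_{(k)}$. The vector $h_T$ equals $h$ on $T$ and zero elsewhere. The $e_l$ are the coordinate vectors, $\odot$ is the entrywise product, and $\sgn0=1$. Unindexed $c,C>0$ are universal constants that may change from line to line.

\section{The Stochastic Alternating Minimization Algorithm}
Algorithm~\ref{alg} is the iteration of \cite[Algorithm 3]{SAM}. Its inner loop is HTP \cite{Fou}. Ties are broken by the smallest index, and a non-unique least squares solution is taken with minimum norm.

\begin{algorithm}[hbt]
\caption{SAM \cite{SAM}}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $A$, $y$, $s$, $\beta\in(0,1]$, $L$, and any $x_0\in\R^n$.
\FOR{$k=0,1,2,\dots$}
\STATE Draw a batch $I\subset[m]$, keeping each index independently with probability $\beta$.
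\STATE Set $B=A(I,:)$, $v=\sgn(Bx_k)\odot y(I)$, and $z_0=x_k$ (or $z_0=0$).
\FOR{$\ell=1,\dots,L$}
\STATE $T_\ell\leftarrow$ indices of the $s$ largest magnitudes in $z_{\ell-1}+B^T(v-Bz_{\ell-1})/b$.
\STATE $z_\ell\leftarrow\arg\min\{\|Bz-v\|:\operatorname{supp}z\subset T_\ell\}$.
\ENDFOR
\STATE $x_{k+1}=z_L$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call $T_L$ the \emph{active set} of $x_{k+1}$. As in the exact recovery statement of \cite{SAM}, we assume $L\ge2s$ throughout. We study the recovery time
\[
\tau=\inf\{k\ge1:\ x_k=\pm\xn\}.
\]
For almost every $A$ with $m\ge2s$, the solution of \eqref{model} is unique up to sign \cite{WX}. The algorithm can therefore stop at time $\tau$ by testing $|Ax_k|=y$. This test replaces the stopping rule of \cite{SAM}, since small steps far from the solution do not indicate convergence.

\section{Theory}
In all statements $A$ has i.i.d.\ $\mathcal N(0,1)$ entries. Expectations conditional on $A$ are over the batches.

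\subsection{Global Convergence}
\begin{theorem}[Global convergence of SAM]\label{t1}
There are universal constants $C_1,c_1>0$ such that the following holds whenever $\beta m\ge C_1s\log(en/s)$.
\begin{enumerate}
\item[(a)] Let $\beta<1$. With probability at least $1-e^{-c_1\beta m}$ over $A$, for every $s$-sparse $\xn$ and every $x_0\in\R^n$,
\[
\E[\tau\mid A]<\infty .
\]
The expected time until $\dist(x_k,\xn)\le\|\xn\|/8$ is at most $\min\{\beta,1-\beta\}^{-C_1m}$.
\item[(b)] Let $\beta\le1$, fix an $s$-sparse $\xn$, and put $K=\lceil4\log m\rceil$. With probability at least $1-Ke^{-c_1\beta m}-m^{-1}$, for every $s$-sparse $x_0$ with $\dist(x_0,\xn)\le\|\xn\|/8$, each of the first $K$ iterations at least halves the distance, and $x_K=\pm\xn$.
\end{enumerate}
\end{theorem}

Part (b) contains the exact recovery statement of \cite[Theorem 1]{SAM} and allows every $\beta$. Part (a) removes \eqref{init} at no cost in sample size.

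\subsection{Exact Recovery in Polynomial Time}
\begin{theorem}[Polynomial time from any start]\label{t2}
There is a universal constant $C_2$, and for each $\eta\in(0,1/2]$ a constant $c_\eta>0$, with the following property. Suppose
\begin{equation}\label{regime}
\beta m\ge(s\log n)^{C_2},\qquad(\beta m)^4\le m\le n^{c_\eta}.
\end{equation}
Then for each $s$-sparse $\xn$, with probability at least $1-2/m$ over $A$,
\[
\sup_{x_0\in\R^n}\E[\tau\mid A]\le n^{1+\eta}.
\]
\end{theorem}

For example, one may take $m=\lceil(s\log n)^{4C_2}\rceil$ and $\beta=m^{-3/4}$ when $s$ is at most a small power of $n$ and $n$ is large. The starting point may depend on both $A$ and $\xn$.

\begin{theorem}[Necessity]\label{t3}
Assume \eqref{regime} and fix an $s$-sparse $\xn$.
\begin{enumerate}
\item[(a)] Run Algorithm~\ref{alg} on the same $A$ with $\beta$ replaced by $1$. With probability at least $1-m^{-1/5}$, there is a nonempty open set of starting points for which $x_1=x_2=\cdots$ and $\ip{x_1}{\xn}=0$.
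\item[(b)] Let $L=2s$ and $\|\xn\|_\infty^2\le c_\eta\|\xn\|^2/\log m$. Fix an $s$-sparse $x_0$ whose support is disjoint from that of $\xn$. Then $\tau>n^{1-\eta}$ with probability at least $1-1/m$.
\end{enumerate}
\end{theorem}

\section{Discussions}
These theorems concern the behaviour of SAM itself. They do not give a faster solver for \eqref{model}: a spectral start needs fewer measurements and iterations than Theorem~\ref{t2}, and our exponent $C_2$ is large. A polynomial time bound at the sample size of Theorem~\ref{t1} would be surprising, given the evidence for a quadratic barrier in the noisy problem \cite{BB}.

Theorem~\ref{t1} follows by showing that a suitable sequence of batches steers the iterate to the solution. Waiting for a favourable random subset is the idea of RANSAC \cite{FB}.

For Theorem~\ref{t2} we show that, up to normalization, one iteration adds $\ip u\xn\xn$ and a small noise to the current direction $u$, and then keeps $s$ entries. The noise drives a wrong coordinate to zero. The largest coordinate of $\xn$ takes the vacant place with probability about $1/n$, and then it grows. Stopped martingale analyses of such growth appear in \cite{TV,BGJ}, for dense problems with fresh samples. Here we must also control the reuse of data and the jumps caused by thresholding.

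\section{Proofs}
By scaling we assume $\|\xn\|=1$. Write $x=\xn$ and $S=\operatorname{supp}x$. We may replace $x$ by $-x$ at any point. For a batch put $G=B^TB/b$, and let $\delta$ be the maximum of $|h^T(G-\mathrm{Id})h|$ over $5s$-sparse unit vectors $h$. Then $\|(G-\mathrm{Id})h\|_{(2s)}\le\delta\|h\|$ for all $3s$-sparse $h$. Standard tools are collected in Section~\ref{support}.

\subsection{Key Lemmas}
The first lemma is a variant of the HTP bounds in \cite{Fou,BFH}. The count of subset sums in its proof is of the kind used in fractional optimization \cite{Rad}.

\begin{lemma}\label{htp}
Let $\delta\le0.1$. For any $v$, any $z_0$, any $s$-sparse $\bar z$ and all $\ell\ge s+1$,
\[
\|z_\ell-\bar z\|\le3\nu,\qquad\text{where }\nu=\|B^T(v-B\bar z)/b\|_{(2s)}.
\]
\end{lemma}
\begin{proof}
For $\ell\ge1$ put $h_\ell=z_\ell-\bar z$, $t_\ell=\|\bar z_{T_\ell^c}\|$ and $p_\ell=0.1\|h_\ell\|+\nu$. Write $z_\ell+B^T(v-Bz_\ell)/b=\bar z+q_\ell$. Then $\|q_\ell\|_{(2s)}\le p_\ell$. The normal equations give $(h_\ell)_{T_\ell}=(q_\ell)_{T_\ell}$. Let $Z\supset\operatorname{supp}\bar z$ have $s$ elements. The selection rule gives $\|(\bar z+q_\ell)_{Z\setminus T_{\ell+1}}\|\le\|(q_\ell)_{T_{\ell+1}\setminus Z}\|$. Hence
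\[
\|h_\ell\|^2\le t_\ell^2+p_\ell^2,\qquad t_{\ell+1}\le\sqrt2\,p_\ell .
\]
If $t_\ell\le2p_\ell$, then $\|h_\ell\|\le\sqrt5p_\ell$, so $\|h_\ell\|\le3\nu$. This bound persists: $\|h_{\ell+1}\|>3\nu\ge\|h_\ell\|$ would give $t_{\ell+1}\le2p_{\ell+1}$, a contradiction.

It remains to exclude that $t_\ell>2p_\ell$ for all $\ell\le s+1$. In that case $t_1^2,\dots,t_{s+1}^2$ are positive and each is less than half its predecessor. They are subset sums of the squared entries $w_1\ge\dots\ge w_s$ of $\bar z$. Put $W_j=\sum_{i\ge j}w_i$. A subset sum in $(W_{j+1},W_j]$ uses an index at most $j$, so it is at least $\max\{w_j,W_{j+1}\}\ge W_j/2$. Thus our $s+1$ numbers lie in the $s$ intervals $[W_j/2,W_j]$, which is impossible.
\end{proof}

We now describe one iteration. Let $x_k\ne0$ have active set $U$. Put $u=x_k/\|x_k\|$ and $\rho=\ip ux$, and let $u^+,\rho^+,T$ be the corresponding objects for $x_{k+1}$. If an iterate is zero, set $u=0$. For $|\rho|<1$ define
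\begin{gather*}
\kappa=\tfrac2\pi\sqrt{1-\rho^2},\qquad\tr=\frac{\arcsin\rho}{\sqrt{1-\rho^2}},\qquad f=u+\tr x,\qquad z=x_{k+1}/\kappa,\\
r(a)=\kappa^{-1}\sgn(a^Tu)|a^Tx|-a^Tf,\qquad\xi=\frac1b\sum_{i\in I}r(a_i)a_i .
\end{gather*}
Gaussian integration by parts gives the known population update (compare \cite{CPT})
\[
\E[\sgn(a^Tu)|a^Tx|\,a]=\tfrac2\pi\big(\sqrt{1-\rho^2}\,u+(\arcsin\rho)x\big)=\kappa f .
\]
Therefore $\E[r(a)a]=0$.

\begin{lemma}[One iteration]\label{step}
Let $\delta\le0.1$ and $\nu=|\tr|+\|\xi\|_{(2s)}$. Whatever $z_0$ is, $\|z-u\|\le4\nu$. Moreover $z=(f+\xi+q)_T$, and $T$ indexes the $s$ largest magnitudes of $f+\xi+q'$, where $\|q\|_{(2s)},\|q'\|_{(2s)}\le5\delta\nu$.
\end{lemma}
\begin{proof}
Divide $v$ and all $z_\ell$ by $\kappa$. Then $B^T(v-Bu)/b=\xi+\tr Gx$. Since $L-1\ge s+1$, Lemma~\ref{htp} gives $\|z_\ell-u\|\le4\nu$, and hence $\|z_\ell-f\|\le5\nu$, for $\ell=L-1,L$. Also
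\[
z_\ell+B^T(v-Bz_\ell)/b=f+\xi+(\mathrm{Id}-G)(z_\ell-f).
\]
Apply this with $\ell=L-1$ for the selection, and with $\ell=L$ in the normal equations.
\end{proof}

\begin{lemma}[Growth of the correlation]\label{growth}
Suppose $|\rho|\le0.995$ and $\delta,\|\xi\|_{(2s)}\le\epsilon\le c$. Then $|\rho^+|\ge|\rho|+c|\rho|^5-C\epsilon$.
\end{lemma}
\begin{proof}
We may assume $\rho\ge\epsilon$. Note that $\rho\le\tr\le C\rho$. Let $T^*$ index the $s$ largest magnitudes of $f$. By Lemma~\ref{step}, $\|f_{T^*\setminus T}\|\le\|f_{T\setminus T^*}\|+C\epsilon$. Also $\|f_{T\setminus T^*}\|\le\|f-u\|=\tr$. Thus $\|f_T\|^2\ge\|f\|_{(s)}^2-C\epsilon\tr$. Since $\|z-f_T\|\le C\epsilon$ and $\|f\|_{(s)}\ge1$,
\begin{equation}\label{ascent}
1+\tr\rho^+\ge\ip{u^+}f\ge\big(\|f\|_{(s)}^2-C\epsilon\tr\big)^{1/2}.
\end{equation}
Put $\chi=\|x_U-\rho u\|^2\ge\rho^2\|u_{S^c}\|^2$. Then
\[
\|f_U\|^2=(1+\tr\rho)^2+\tr^2\chi,\qquad
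\|f_S\|^2\ge(1+\tr\rho)^2+\tr^2(1-\rho^2)-\chi/\rho^2 .
\]
Use the first formula if $\chi\ge\rho^4(1-\rho^2)/2$, and the second otherwise. In both cases $\|f\|_{(s)}^2\ge(1+\tr\rho)^2+c\tr\rho^5$. Insert this in \eqref{ascent}.
\end{proof}

Attach to each row an auxiliary independent mark $\omega_i$, uniform on $[0,1]$. Let $\mathcal H$ consist of the Boolean combinations of at most ten sets of the form $\{\omega\le t\}$ or $\{a^Th\ge0\}$ with $h$ $5s$-sparse.

\begin{definition}
A set $I\subset[m]$ is $\epsilon$-regular if, for all $H\in\mathcal H$ and all $5s$-sparse unit vectors $h,h'$,
\[
\Big|\frac1b\sum_{i\in I}1_H(a_i,\omega_i)(a_i^Th)(a_i^Th')-\E\big[1_H(a,\omega)(a^Th)(a^Th')\big]\Big|\le\epsilon .
\]
\end{definition}

\begin{lemma}\label{regular}
For each $\epsilon>0$ there are $C_\epsilon,c_\epsilon>0$ such that, if $b\ge C_\epsilon d$, a random batch is $\epsilon$-regular with probability at least $1-e^{-c_\epsilon b}$. The same holds for $I_0=\{1,\dots,\lceil b\rceil\}$.
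\end{lemma}
\begin{proof}
Condition on the set. Its size $N$ is within a small relative error of $b$, by Chernoff's bound. By polarization it suffices to treat $1_H(a^Th)^2$ for $10s$-sparse unit $h$. For fixed $R$,
\[
1_H\min\{(a^Th)^2,R\}=\int_0^R1_{H\cap\{(a^Th)^2>t\}}\,dt .
\]
These sets have VC dimension $O(d)$. Lemma~\ref{tools}(a) therefore controls the truncated sums to any fixed accuracy. It also shows that, for each $h$, at most $pN$ rows have $(a_i^Th)^2>R$, where $p=2/R$. By Lemma~\ref{tools}(b) and a union bound, every submatrix with at most $pN$ rows and $10s$ columns has squared norm at most $C(pN\log(e/p)+d)$, except with probability $e^{-pN}$. So the truncation changes the empirical and the Gaussian means by arbitrarily little once $R$ and $C_\epsilon$ are large.
\end{proof}

\begin{lemma}[Local contraction]\label{local}
Let the batch be $10^{-3}$-regular. Suppose $x_k$ is $s$-sparse and a positive multiple $x'$ of it has $t=\|x'-x\|\le1/8$. Then $\|x_{k+1}-x\|\le t/2$. If also $t\sqrt b\le y_{\min}:=\min\{y_i:y_i\ne0\}$, then $x_{k+1}=x$.
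\end{lemma}
\begin{proof}
Let $H=\{\sgn(a^Tx')\ne\sgn(a^Tx)\}$. This is a double wedge of angle $\vartheta\le\arcsin(1/8)$. The matrix $\E[1_Haa^T]$ is block diagonal. It has trace $2\vartheta/\pi$ on the plane of $x,x'$ and equals $(\vartheta/\pi)\mathrm{Id}$ on its complement. Hence $\sum_{i\in I}1_H(a_i)(a_i^Th)^2\le0.081\,b\|h\|^2$ for $2s$-sparse $h$.

The vector $g=v-Bx$ has entries $-2a_i^Tx$ on $H$ and zero elsewhere. On $H$ we have $|a_i^Tx|\le|a_i^T(x'-x)|$. Thus $\|g\|\le2t\sqrt{0.081b}$ and, by Cauchy--Schwarz, $\|B^Tg/b\|_{(2s)}\le0.162\,t$. Apply Lemma~\ref{htp} with $\bar z=x$. For the last claim, note that $g\ne0$ forces $\|g\|\ge2y_{\min}$.
\end{proof}

The next lemma says that deleting a few rows moves the iterate in any prescribed direction.

\begin{lemma}[Steering]\label{steer}
There is a universal $\theta\in(0,1/2)$ with the following property. Let $I_0$ be $\epsilon$-regular with $\epsilon\le c$, and let $|\rho|\le1/2$. For each $s$-sparse unit $u'$ with $\|u'-f\|\le2\theta$, some batch $I\subset I_0$ gives $\|u^+-u'\|\le C\epsilon$.
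\end{lemma}
\begin{proof}
Put $w=f-u'$ and $r'(a)=r(a)+a^Tw$, so that $\E[r'(a)a]=w$. At each $a$, the function $r'$ equals one of the two linear forms $a^T(\pm x/\kappa-u')$. Their coefficient vectors have norms in $[\pi/2-1,C]$. Gaussian small ball bounds therefore give
\[
N(h):=\E\big[|r'(a)|\,|a^Th|\big]\ge c_0\|h\|
\]
with a universal $c_0\in(0,1)$. Set $\theta=c_0/80$.

Suppose $w\ne0$. Minimize $N$ over $h\in\operatorname{span}(u,u',x)$ subject to $\ip hw=\|w\|$. The gradient $\E[|r'(a)|\sgn(a^Th)a]$ lies in this span. At the minimizer it thus equals $N(h)w/\|w\|$, and $N(h)\ge c_0$. Define
\[
t=\frac{2\|w\|}{\|w\|+N(h)}\le0.05,\qquad H=\{\omega\le t,\ \sgn r'(a)=\sgn(a^Th)\}.
\]
Then $\E[1_Hr'(a)a]=\frac t2\big(w+N(h)w/\|w\|\big)=w$. If $w=0$, take $H=\emptyset$. In either case $\E[1_{H^c}r'(a)a]=0$.

Let $I$ consist of the rows of $I_0$ outside $H$. Regularity gives $\delta\le0.05+\epsilon$. Applied on the two regions where $r'$ is linear, it also gives $\|B^T(v/\kappa-Bu')/b\|_{(2s)}\le C\epsilon$. Lemma~\ref{htp} with $\bar z=\kappa u'$ finishes the proof.
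\end{proof}

\subsection{Proof of Theorem~\ref{t1}}
\paragraph{(a)} Fix a universal $\epsilon$ that is small compared with $\theta^5$. Assume that $I_0$ is $\epsilon$-regular and that no entry of $A$ vanishes. From any iterate we construct a sequence of batches leading to $\pm x$.

A batch consisting of one row with $y_i\ne0$ produces a nonzero $s$-sparse iterate. Let $u$ be its direction. Since $s\ge2$, it is joined to $\pm x$ by a path of $s$-sparse unit vectors of length at most $3\pi/2$. The path goes to a signed coordinate vector in the support of $u$, then to one in $S$, and then to $\pm x$. Mark $O(1)$ points on it, consecutive ones at distance at most $\theta/2$.

Suppose $|\rho|\le\theta/2$ and the current direction is within $\theta/2$ of a marked point. Then $|\tr|\le\theta$, so the next marked point is within $2\theta$ of $f$. Lemma~\ref{steer} brings the next direction within $\theta/2$ of that point. Hence $|\rho|>\theta/2$ after $O(1)$ steps.

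From then on use the batch $I_0$. While $|\rho|\le0.995$, regularity gives $\delta,\|\xi\|_{(2s)}\le C\epsilon$. By Lemma~\ref{growth}, $|\rho|>0.995$ after $O(1)$ more steps. Then $\dist(|\rho|u,x)<0.1$. By Lemma~\ref{local}, the next iterate is within $1/8$ of $\pm x$, and $\pm x$ is reached after a number of steps bounded in terms of $b$ and $y_{\min}$.

Each subset of $[m]$ is drawn with probability at least $\min\{\beta,1-\beta\}^m$. The lengths of our sequences are bounded independently of the starting point. Both claims follow from the Markov property.

\paragraph{(b)} We have $\Pr(y_{\min}<m^{-2})\le1/m$. By Lemma~\ref{regular}, the first $K$ batches are $10^{-3}$-regular except with probability $Ke^{-c_1b}$. Apply Lemma~\ref{local} $K$ times, noting that $2^{-K-2}\sqrt b\le m^{-2}$.\qed

\subsection{Proof of Theorem~\ref{t2}}
Let $j$ index a largest entry of $x$ in magnitude, so that $|x_j|\ge s^{-1/2}$. In this subsection the subscripts $j,l,l'$ denote coordinates. Put
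\[
\gamma=\frac\eta{51}<0.01,\qquad\sigma^2=\frac{\pi^2/4-1}b,\qquad\lambda=\sigma\sqrt{2\log n},\qquad\rho_*=\sigma^{1/6},\qquad\alpha=\sigma^{1/7}.
\]
We write $\tO(Y)$ for a quantity bounded by $D^CY$, with $C$ universal and independent of $C_2$. This notation is used finitely often, so we can fix $C_2$ such that $\tO(\sigma^{1/100})=o(1)$ in every use. Here $o(1)$ refers to $n\to\infty$. We take $c_\eta\le\gamma^2/100$ so small that \eqref{regime} forces $n$ to be as large as needed. Note that $m^{-1/2}\le\sigma^4$ and $\beta=o(1)$.

\begin{lemma}\label{matrix}
With probability at least $1-1/n$ the following hold.
\begin{enumerate}
\item[(M1)] All entries of $A$ are at most $\sqrt{8\log n}$ in magnitude.
\item[(M2)] For each monomial $p$ of degree at most $4$ and each $s$-sparse $u$, the averages of $p(a_i)$ and $p(a_i)\sgn(a_i^Tu)\sgn(a_i^Tx)$ over $i\in[m]$ are within $\tO(m^{-1/2})$ of their Gaussian means.
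\item[(M3)] For each $g\in\R^m$, at least $2s$ indices $l\notin S$ satisfy $|\ip{A_l}g|\ge(1-\gamma/2)\sqrt{2\log n}\,\|g\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(M1) is a union bound. For (M2), truncate $p$ at $\pm(8\log n)^2$. Under (M1) this leaves the averages unchanged, and it changes the means by at most $1/n$. Write the truncated function as an integral over level sets. For fixed $p$ these have VC dimension $O(D)$. Apply Lemma~\ref{tools}(a) with $t=\sqrt{5\log n/m}$, and take a union bound over the at most $(n+1)^4$ monomials.

(M3) is a form of Gluskin's estimate for Gaussian polytopes \cite{Glu}. For a fixed unit $g$, the number of $l\notin S$ exceeding the stated level by $1$ is binomial with mean at least $n^{\gamma/2}$. It is below $2s$ with probability at most $\exp(-n^{\gamma/2}/8)$. Take a union bound over a $1/n$-net of size $(3n)^m$, and extend to all unit $g$ by (M1).
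\end{proof}

Fix $A$ satisfying (M1)--(M3) and three further conditions:
\begin{itemize}
\item $y_{\min}\ge m^{-2}$;
\item given $A$ and the marks, a batch is $10^{-3}$-regular with probability at least $1-e^{-cb}$;
\item $\sum_{i\in I}\pm y_i(a_i)_l\ne0$ for all nonempty $I$, all signs and all $l$.
\end{itemize}
The second holds with probability $1-e^{-cb}$ by Lemma~\ref{regular} and Markov's inequality. The third holds almost surely, and it ensures that a nonempty batch produces a nonzero iterate. All conditions hold together with probability at least $1-2/m$. From now on, only the batches are random.

\begin{lemma}[Typical batches]\label{typical}
Let $x_k\ne0$ and $|\rho|\le0.995$. With probability at least $1-m^{-20}$ the next batch is \emph{typical}. This means that $\delta,\|\xi\|_\infty=\tO(\sigma)$ and, if $|\rho|\le\rho_*$, that
\begin{equation}\label{noise}
\begin{gathered}
|\xi_l|\le\gamma\lambda\ \text{ for }l\in S\cup U,\qquad|\xi_l|\le(1+\gamma)\lambda\ \text{ for all }l,\\
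|\xi_l|\ge(1-\gamma)\lambda\ \text{ for at least $s$ indices }l\notin S\cup U.
\end{gathered}
\end{equation}
If $|\rho|\le\rho_*$, then also:
\begin{enumerate}
\item[(a)] For $s$-sparse unit $h$, $\E\ip\xi h=\tO(\sigma^4)$ and $\E\ip\xi h^2=(1+2\ip hx^2+o(1))\sigma^2$.
\item[(b)] Put $\lambda_*=(1+20\gamma)\lambda\sgn x_j$. With probability at least $n^{-1-50\gamma}$, the conditions for a typical batch hold with $\xi-\lambda_*e_j$ in place of $\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
At $\rho=0$ we have $r(a)^2=(\frac\pi2|a^Tx|-|a^Tu|)^2$. Its Gaussian means against $1$, $(a^Tu)^2$ and $(a^Tx)^2$ are $b\sigma^2$, $b\sigma^2$ and $3b\sigma^2$. Mixed terms vanish by symmetry. By continuity, for $|\rho|\le\rho_*$,
\begin{equation}\label{cov}
\E_a\,r(a)^2=b\sigma^2+o(1),\qquad\E_a[r(a)^2aa^T]=b\sigma^2(\mathrm{Id}+2xx^T)+o(1),
\end{equation}
the latter in operator norm. Together with $\E_a[r(a)a]=0$ and (M2), this gives (a).

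By (M1), each entry of $G$ and of $\xi$, and also $b^{-1}\sum_{i\in I}r(a_i)^2$, is a sum of independent terms of size $\tO(1/b)$, with variance $\tO(\sigma^2)$. Their means are given by (M2). Bernstein's inequality shows that all of them are within $\tO(\sigma)$ of their means, except with probability $1/n$. Combined with (a), it also gives
\[
\Pr(|\xi_l|>\gamma\lambda)\le n^{-\gamma^2/3+o(1)}\ \ (\text{all }l),\qquad
\Pr(|\xi_l|>(1+\gamma)\lambda)\le n^{-(1+\gamma)^2+o(1)}\ \ (l\notin S).
\]
The last condition in \eqref{noise} follows from (M3) with $g_i=r(a_i)1_{i\in I}$, since $\|g\|=(1+o(1))b\sigma$. The total failure probability is at most $n^{-\gamma^2/5}\le m^{-20}$.

For (b), put $h=e_j-\frac23x_jx$, so that $(\mathrm{Id}+2xx^T)h=e_j$. Let $\mathsf Q$ be the law that keeps row $i$ independently with probability
\[
\beta(1+\lambda_*\psi_i),\qquad\psi_i=r(a_i)\,a_i^Th/(b\sigma^2).
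\]
Here $\lambda_*\psi_i=\tO(\sigma)$. Under $\mathsf Q$, the variances above change by factors $1+o(1)$ and the means by $\tO(\sigma)$. More precisely, \eqref{cov} and (M2) give $\|\E_{\mathsf Q}\xi-\lambda_*e_j\|_\infty=o(\lambda)$. So the same argument shows that the event in (b) has $\mathsf Q$-probability $1-o(1)$. Finally,
\[
\mathrm{KL}(\mathsf Q\|\Pr)=(1+o(1))\frac{\beta\lambda_*^2}2\sum_i\psi_i^2=(h_j+o(1))\frac{\lambda_*^2}{2\sigma^2}\le(1+45\gamma)\log n .
\]
Lemma~\ref{tools}(d) gives (b).
\end{proof}

Consider a typical batch with $|\rho|\le\rho_*$. In Lemma~\ref{step}, the entries of $q,q'$ are $\tO(\sigma(\sigma+|\rho|))$, hence at most $\gamma\lambda$. Put $w=f+\xi+q$, and call the magnitudes of the entries of $f+\xi+q'$ the \emph{scores}. On $S\cup U$, both $w_l-f_l$ and the difference between the score and $|f_l|$ are at most $2\gamma\lambda$ in magnitude. Outside $S\cup U$, all scores are at most $(1+2\gamma)\lambda$, and at least $s$ of them are at least $(1-2\gamma)\lambda$. This gives the first two of the following facts.
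\begin{enumerate}
\item[(T1)] If $l\in T\cap(S\cup U)$, then $|f_l|\ge(1-4\gamma)\lambda$ and $z_l$ has the sign of $f_l$.
\item[(T2)] Let $l\in U\setminus T$ and $l'\in T\setminus U$. Then $|f_l|\le(1+4\gamma)\lambda$ if $l'\notin S$, and $|f_l|\le|f_{l'}|+4\gamma\lambda$ if $l'\in S$. In both cases
\[
|f_l|\le\Lambda:=|\tr x_j|+(1+4\gamma)\lambda .
\]
\item[(T3)] $\|u^+-u\|=\tO(\sigma+|\rho|)$ and $\|z\|=1+\tO(\sigma+\rho^2)$.
\end{enumerate}
For (T3), Lemma~\ref{step} gives $\|z-u\|=\tO(\sigma+|\rho|)$. So $u_l,w_l=\tO(\sigma+|\rho|)$ for $l\in U\setminus T$. Hence
\[
\ip zu=\ip w u-\sum_{l\in U\setminus T}w_lu_l=1+\tO(\sigma+\rho^2),
\]
and $\|z\|^2=2\ip zu-1+\|z-u\|^2$.

Call a coordinate $l$ \emph{large} if $|x_l|>\alpha$. In particular $j$ is large. A nonzero iterate is \emph{correlated} if $|\rho|>\rho_*$. It is \emph{idle} if it is not correlated and $U$ contains no large coordinate. An idle iterate is \emph{open} if $|f_l|\le\Lambda$ for some $l\in U$.

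Steps 1 and 2 use the following consequence of optional stopping. Suppose a function of the state is bounded by a universal constant, and its expected increment is at least $\sigma^{5/2}$ on some set of states. Then the chain leaves that set within $\sigma^{-3}$ iterations with probability $1-o(1)$, and all these batches are typical with probability $1-o(1)$. In computing the increments, atypical batches contribute at most $m^{-10}$, since all variables involved are bounded by $m^{10}$.

\paragraph{Step 1: reaching an idle or correlated iterate.}
Suppose $x_k\ne0$ is neither, so that $|\rho|\le\rho_*$ and $\|x_U\|\ge\alpha$. Define
\[
\Phi=\tfrac12(\arcsin\rho)^2-\tfrac12\lambda^2|U\cap S|,\qquad X=\ip\xi{x_U},\qquad\mu=(\sigma+|\rho|)(\sigma+\rho^2).
\]
The second term of $\Phi$ compensates for the correlation lost when a true coordinate is discarded. By (T3),
\begin{equation}\label{drho}
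\rho^+-\rho=\tr\|x_U\|^2+X+\sum_{l'\in T\setminus U}w_{l'}x_{l'}-\sum_{l\in U\setminus T}w_lx_l+\tO(\mu).
\end{equation}
Multiply by $\tr$. For each leaving $l\in S$, use $\tr x_lw_l\le\frac34\tr^2x_l^2+\frac13w_l^2$, and charge the first term to $\tr^2\|x_U\|^2$. For each entering $l'\in S$, (T1) gives $\tr x_{l'}w_{l'}=f_{l'}w_{l'}\ge0.97f_{l'}^2$ and $|f_{l'}|\ge0.96\lambda$.

Pair the leaving coordinates with the entering ones. By (T2), the remaining contribution of a pair $(l,l')$, including its effect on $-\frac12\lambda^2|U\cap S|$, is at least
\[
\begin{array}{ll}
\frac12\lambda^2-\frac13(1.06\lambda)^2&\text{if }l\in S,\ l'\notin S,\\[2pt]
0.97f_{l'}^2-\frac12\lambda^2&\text{if }l\notin S,\ l'\in S,\\[2pt]
0.97f_{l'}^2-\frac13(1.07f_{l'})^2&\text{if }l\in S,\ l'\in S.
\end{array}
\]
Each of these exceeds $\lambda^2/10$, and other pairs contribute nothing. Let $\chi$ be the indicator of $T\cap S\ne U\cap S$. The function $\frac12(\arcsin\rho)^2$ has derivative $\tr$ and second derivative at least $1$. Hence
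\[
\Phi^+-\Phi\ge\tr X+\tfrac14\tr^2\|x_U\|^2+\tfrac12(\rho^+-\rho)^2+\chi\lambda^2/10-\tO(|\rho|\mu).
\]
If $\chi=0$, then \eqref{drho} gives $X^2\le3(\rho^+-\rho)^2+3\tr^2\|x_U\|^2+\tO(\mu^2)$. If $\chi=1$, we use $X^2\le s\lambda^2$. In both cases
\[
\Phi^+-\Phi\ge\tr X+\frac{X^2}{24s}+\frac{\rho^2\alpha^2}8-\tO(|\rho|\mu+\mu^2)\ge\tr X+\frac{X^2}{24s}-\tO(\sigma^3).
\]
The last inequality holds because $|\rho|\mu+\mu^2\le4\sigma^3+12\rho^2\sigma^{1/3}$ and $\alpha^2=\sigma^{2/7}$. By Lemma~\ref{typical}(a), the expected increment is at least $c\sigma^2\alpha^2/s-\tO(\sigma^3)\ge\sigma^{5/2}$. Thus an idle or correlated iterate appears within $\sigma^{-3}$ iterations, with probability $1-o(1)$.

\paragraph{Step 2: opening a place in the active set.}
Suppose $x_k$ is idle but not open. Since $j\notin U$, there is some $l\in U\setminus S$, which we fix. We treat the case $u_l>0$; the other is symmetric. By (T1) and (T2), a typical batch gives $T=U$ and $u_l^+>0$.

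All entries of $u$ on $U$ are nonzero, and $s\ge2$. So we can write $u=(\cos\phi)e_l+(\sin\phi)u'$, where $\phi\in(0,\pi/2)$ and $u'$ is a unit vector supported on $U\setminus\{l\}$. Put $h=(\cos\phi)u'-(\sin\phi)e_l$. Define
\[
r'(a)=r(a)+a^Tf_{U^c},\qquad\xi'=\frac1b\sum_{i\in I}r'(a_i)(a_i)_U .
\]
Then $\E_a[r'(a)a_U]=0$, so $\E\xi'=\tO(\sigma^4)$. On typical batches, $\xi'=\xi_U+\tO(\sigma\rho_*)$. Expanding the inverse of the $U\times U$ block of $G$ in the normal equations gives
\[
z=f_U+\zeta,\qquad\zeta=\xi'-\big((G-\mathrm{Id})\xi'\big)_U+\tO(\sigma^3).
\]
We have $f_l=\cos\phi$ and $\ip f{u'}=\sin\phi+\tr\rho/\sin\phi\ge\sin\phi$. Therefore $\tan\phi^+\ge(\sin\phi+\ip\zeta{u'})/(\cos\phi+\zeta_l)$, which means
\[
\phi^+-\phi\ge\arctan\frac{\ip\zeta h}{1+\ip\zeta u}=Y+\tO(\sigma^3),
\]
where
\[
Y=\ip{\xi'}h-\ip{(G-\mathrm{Id})\xi'}h-\ip{\xi'}h\ip{\xi'}u .
\]

We claim that $|\E Y|\le C\sigma^2$, with a universal constant. For the first and last terms this follows from $\E\xi'=\tO(\sigma^4)$ and Lemma~\ref{typical}(a). For the middle term, the independence of the row selections and (M2) give
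\[
\E\ip{(G-\mathrm{Id})\xi'}h=\frac{1-\beta}b\,\E_a\big[\|a_U\|^2(a^Th)r'(a)\big]+\tO(\sigma^4).
\]
Split $a_U$ into its projection on $\operatorname{span}(u,x_U,h)$ and a remainder. The remainder is independent of $(a^Th)r'(a)$, which has mean zero, so it contributes nothing. The projection has dimension at most $3$ and contributes $O(1)$. This proves the claim.

Also $\E Y^2\ge\sigma^2/2$, and $Y=\tO(\sigma)$ on typical batches. By Taylor expansion, for a large universal $M$, the function $\exp(M\arccos u_l)$ has expected increment at least $c\sigma^2$. Thus an open or correlated iterate appears within $\sigma^{-3}$ iterations, with probability $1-o(1)$.

\paragraph{Step 3: inserting and growing the coordinate $j$.}
Restart time at an open iterate, and denote the successive directions and correlations by $u^{(k)}$ and $\rho_k$. Choose the sign of $x$ so that $\rho_0\ge0$. We write the case $x_j>0$; otherwise replace $e_j$ by $-e_j$. Put $t_k=u_j^{(k)}$.

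With probability at least $n^{-1-50\gamma}$, the event of Lemma~\ref{typical}(b) occurs. The score of $j$ is then at least $\tr x_j+(1+18\gamma)\lambda$. This exceeds the score of every other coordinate outside $U$. It also exceeds the score of a coordinate $l\in U$ with $|f_l|\le\Lambda$. Hence $j\in T$. The proofs of (T3), and of (T1) for $l\ne j$, still apply. They give
\begin{equation}\label{inserted}
t_1\ge(1+17\gamma)\lambda+\rho_0x_j/2,\qquad u_l^{(1)}x_l\ge0\ \text{ for all large }l.
\end{equation}

Let $K=\lceil5D\rceil+1$. For $k\ge1$, let $\Xi_k$ be the value of $\xi_j$ in the iteration starting from $u^{(k)}$. Set $\Xi_k=0$ if that iterate is zero or correlated. Subtracting conditional means turns the partial sums of the $\Xi_k$ into a martingale $M_k$. By Lemma~\ref{typical}(a), its increments have variance at most $4\sigma^2$, and the total amount subtracted up to time $K$ is $\tO(\sigma^4)$. Let $p$ be the probability that $M_k>-\gamma\lambda/2$ for all $k\le K$. Optional stopping and Cauchy--Schwarz give
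\[
(1-p)\gamma\lambda/2\le\sqrt{4K\sigma^2p}.
\]
Since $\lambda/\sigma\to\infty$, we get $p\ge2/K$. Consequently, with probability at least $1/K$, these $K$ batches are typical and all partial sums of $\Xi_1,\dots,\Xi_K$ are at least $-\gamma\lambda$.

On this event, suppose that $|\rho_k|\le\rho_*$ for all $k\le K$. We show by induction that, for $1\le k\le K$,
\begin{enumerate}
\item[(i)] $u_l^{(k)}x_l\ge0$ for all large $l$;
\item[(ii)] $t_k\ge(1+17\gamma)\lambda+\sum_{i=1}^{k-1}\Xi_i+\frac{x_j}2\sum_{i=0}^{k-1}\rho_i$;
\item[(iii)] $\rho_k\ge t_kx_j/2$.
\end{enumerate}
For $k=1$, (i) and (ii) are \eqref{inserted}. Suppose (i) and (ii) hold at time $k$, and all three statements hold at earlier times. Then the earlier $\rho_i$ are nonnegative. So (ii) gives $t_k\ge(1+16\gamma)\lambda$ and $\sum_{i<k}(\sigma+\rho_i)=\tO(t_k)$.

The coordinates that are not large contribute all of $\rho_0\ge0$. By (T3), their contribution has since changed by at most $\sqrt s\,\alpha\sum_{i<k}\|u^{(i+1)}-u^{(i)}\|=\tO(\alpha t_k)$. By (i), the large coordinates contribute at least $t_kx_j$. This proves (iii) at time $k$.

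In the next iteration $f_j=t_k+\tr x_j>\Lambda$, so $j$ stays active by (T2). Statement (i) persists by (T1). By (T3),
\[
t_{k+1}=t_k+\tr x_j+\Xi_k+\tO\big((t_k+\rho_k)(\sigma+\rho_k^2)\big).
\]
By (iii), the error is $\tO(\rho_k\sigma^{1/3})$, which is at most $\rho_kx_j/2$. This proves (ii) at time $k+1$ and completes the induction.

Now (ii) and (iii) yield $t_k\ge\lambda+\frac1{4s}\sum_{i=1}^{k-1}t_i$. Hence $t_K\ge\lambda(1+\frac1{4s})^{K-1}\ge\lambda n>1$, which is absurd. Therefore an open iterate leads to a correlated one within $K$ iterations, with probability at least $n^{-1-50\gamma}/K$.

\paragraph{Step 4: exact recovery.}
While $\rho_*<|\rho|\le0.995$, Lemma~\ref{growth} shows that a typical batch increases $|\rho|$ by at least $c\sigma^{5/6}-\tO(\sigma)\ge\sigma$. Once $|\rho|>0.995$, Lemma~\ref{local} gives $\pm x$ after $\lceil4\log m\rceil$ regular batches. So a correlated iterate leads to exact recovery within $O(\sigma^{-1})$ iterations, with probability $1-o(1)$.

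From any state, one iteration gives a nonzero iterate with probability $1-o(1)$. Combining Steps 1--4, exact recovery occurs within $b^2$ iterations with probability at least $n^{-1-50\gamma}/(2K)$. By the Markov property,
\[
\E[\tau\mid A]\le2Kb^2n^{1+50\gamma}\le mn^{1+50\gamma}\le n^{1+\eta}.
\]
This proves Theorem~\ref{t2}.\qed

\subsection{Proof of Theorem~\ref{t3}}
\paragraph{(a)} Fix $U$ disjoint from $S$ with $|U|=s$, and let $A_U$ consist of the corresponding columns. It is independent of $y$. Choose $\varepsilon\in\{\pm1\}^m$ minimizing the distance from $\varepsilon\odot y$ to the range of $A_U$, breaking ties lexicographically. Let $z^*$ be the least squares solution on $U$ for $\varepsilon\odot y$.

Optimality gives $\varepsilon_ia_i^Tz^*\ge0$ for all $i$. Equality is almost surely impossible: $z^*$ would then also solve the normal equations with $\varepsilon_i$ flipped, forcing $y_i(a_i)_U=0$. Hence $\Omega=\{h:\varepsilon_ia_i^Th>0\text{ for all }i\}$ is an open set containing $z^*$.

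Multiplying $A_U$ on the right by an orthogonal matrix preserves its law and its range. So $u=z^*/\|z^*\|$ is uniform on the unit sphere of $\R^U$. Thus $\min_{l\in U}|u_l|\ge m^{-1/4}$, except with probability $Cs^{3/2}m^{-1/4}$.

Any $x_k\in\Omega$ produces the same $v$ as $u$ does. Apply Lemma~\ref{step} to $u$, with $B=A$ and $b=m$. Here $\rho=0$ and $f=u$. By (M2), $\delta,\|\xi\|_{(2s)}=\tO(m^{-1/2})$. Therefore $T=U$ and $x_{k+1}=z^*\in\Omega$.

\paragraph{(b)} Run a second copy of the algorithm with the same $y$ and the same batches, but with the columns in $S$ deleted. Condition on $y$, the batches and the remaining columns, which together determine this copy. Except with probability $3/m^2$, we have that (M3) holds, $\max_iy_i^2\le6\log m$, and the first $n$ batches have more than $s$ rows. In particular, the residuals of the copy are almost surely nonzero.

Let $g$ be one of these residuals $v-Bz_{\ell-1}$, padded with zeros. For $l\in S$, the entries of $A_l$ are conditionally independent. Each is the sum of a symmetric variable $\pm x_ly_i$ and an independent $\mathcal N(0,1-x_l^2)$ variable. Hence $\ip{A_l}g$ is sub-Gaussian with variance proxy $(1+6\gamma)\|g\|^2$, and
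\[
\Pr\Big(\max_{l\in S}|\ip{A_l}g|\ge(1-\gamma/2)\sqrt{2\log n}\,\|g\|\Big)\le2s\,n^{-1+7\gamma}.
\]
As long as this event does not occur, (M3) supplies $s$ coordinates outside $S\cup\operatorname{supp}z_{\ell-1}$ that outrank every coordinate of $S$ in Line 6. So the two runs agree. A union bound over $2sn^{1-\eta}$ inner steps completes the proof.\qed

\subsection{Supporting Lemmas}\label{support}
\begin{lemma}[See \cite{Ver,BLM}]\label{tools}\leavevmode
\begin{enumerate}
\item[(a)] On a class of sets of VC dimension $V$, the empirical measure of $N$ i.i.d.\ points is uniformly within $C\sqrt{V/N}+t$ of their law, except with probability $e^{-2Nt^2}$.
\item[(b)] A $p\times q$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt q+t$, except with probability $e^{-t^2/2}$.
\item[(c)] (Bernstein) Let $Z$ be a sum of independent centered variables bounded by $M$, with variance $V$. Then $\Pr(|Z|\ge t)\le2\exp\big(-t^2/(2V+2Mt/3)\big)$.
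\item[(d)] For every event $E$, $\mathsf Q(E)\log(1/\Pr(E))\le\mathrm{KL}(\mathsf Q\|\Pr)+\log2$.
\end{enumerate}
\end{lemma}
The VC bounds used above follow from Sauer's lemma. Halfspaces with $O(s)$-sparse normals cut out at most $e^{O(d)}(eN/s)^{O(s)}$ subsets of $N\ge s$ points. Boolean combinations of boundedly many of them, and of level sets of fixed functions, obey a bound of the same form. They therefore have VC dimension $O(d)$.

\section{Conclusion}
Random batches make alternating minimization for sparse phase retrieval globally convergent. This holds with $O(s\log(en/s))$ measurements, and it takes $n^{1+\eta}$ expected iterations with $(s\log n)^{O(1)}$ measurements when $s\le n^c$. The smallest sample size at which SAM runs in polynomial time from every start remains open.

\end{document}
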